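# A short convergence proof for the active-set box-constrained method with spectral projected gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global convergence of GENCAN, the active-set method of Birgin and Martínez, for a continuously differentiable function on a bounded box. The algorithm is unchanged and no Lipschitz condition is used. The proof examines the trial step that satisfies the Armijo condition by the widest margin. This yields one estimate that covers extrapolation, backtracking within the faces and backtracking along spectral projected gradients. Finite identification of the active constraints follows when the stationary limit points are nondegenerate.

**Keywords:** Box-constrained minimization, active-set strategies, line searches, Spectral Projected Gradient, global convergence.

## 1 Introduction

We deal with the problem

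$$\text{Minimize } f(x) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\}, \tag{1}$$

where $f\in C^1(\mathbb R^n)$ and $\ell,u\in\mathbb R^n$. Variables with equal bounds can be eliminated, so we take $\ell<u$.

The method GENCAN of Birgin and Martínez [3] explores the faces of $\Omega$ with a line search that may shorten or lengthen the step, and abandons them with spectral projected gradient (SPG) iterations [5]. The main result of [3] is that the method reaches a stationary point of (1) up to any given precision. Its complete form consists of Theorem 2.1 and Theorems 3.1–3.5 of that paper, all of which are proved here. Finiteness of the bounds is implicit in [3], where limit points are asserted to exist.

The original analysis of the line search distinguishes whether or not the steps are bounded away from zero. If they are not, it treats unit steps, backtracking and extrapolation by three separate limiting arguments, each with a convergent subsequence of normalized directions. A further distinction is made according to whether the face changes infinitely often. For that case, and for the identification theorem, the reader is sent to [2].

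The shorter related analyses that we know concern other algorithms or need stronger hypotheses. The line-search scheme of [4, Chapter 8] requires the length of the direction to be at least a fixed multiple of the gradient norm, which makes extrapolation irrelevant to convergence. Hager and Zhang [9] assume a Lipschitz gradient and postulate the convergence of the method used within the faces. Birgin, Grapiglia and Marcondes [1] assume a Lipschitz gradient and control the size of the directions. In [3] the directions satisfy only an angle condition. They may be arbitrarily short, so extrapolation has to be analyzed. See [8] for a related multiobjective method.

Our proof rests on one observation. Among the steps tried by the search, consider the one that satisfies the Armijo condition by the widest margin. This step cannot be very short, for a reason that is the same in backtracking and in extrapolation, and the accepted step is at least as good. Consequently, as long as the projected gradient is bounded away from zero, each iteration either moves to a face of lower dimension or decreases $f$ by a fixed amount. This replaces the limiting arguments above and the appeal to [2].

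The other ingredients are known. Bounding steps from below by uniform continuity of the gradient is classical [11, 12]. The two Wolfe conditions need not hold at the same step, as explained by Christianson [7], who points out that the idea is older. Moré and Thuente [10] use the function $\psi$ below to compare trial steps inside their line search; here it serves only in the analysis. The count of consecutive boundary iterations appears in [1], and the nondegeneracy argument is of a standard kind [2, 6]. No result from these works is assumed.

Section 2 treats the algorithm used within the faces. Section 3 treats the box-constrained algorithm. Section 4 contains final remarks.

## 2 The "unconstrained" algorithm

In this section $\mathcal B$ is a bounded closed box with nonempty interior, of any dimension, and $f$ is a $C^1$ function of its variables. We write $P$ for the projection onto $\mathcal B$, $g=\nabla f$ and $g_k=g(x_k)$. Norms are Euclidean. The parameters are $\gamma\in(0,1/2)$, $\beta,\theta\in(0,1)$, $N>1$ and $0<\sigma_1<\sigma_2<1$.

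Given $x_k\in\mathcal B$ and $d_k\neq0$, let

$$\alpha_{\max}=\max\{\alpha\ge0\mid x_k+\alpha d_k\in\mathcal B\},\qquad \varphi(\alpha)=f(P(x_k+\alpha d_k)).$$

The angle, Armijo and directional-derivative conditions are, respectively,

$$\langle g_k,d_k\rangle\le-\theta\|g_k\|\|d_k\|, \tag{2}$$

$$\psi(\alpha):=\varphi(\alpha)-f(x_k)-\gamma\alpha\langle g_k,d_k\rangle\le0, \tag{3}$$

$$\langle g(x_k+d_k),d_k\rangle\ge\beta\langle g_k,d_k\rangle. \tag{4}$$

In this notation, Algorithm 2.1 of [3] reads as follows.

**Algorithm 2.1: Minimization within a face**

Take $x_0$ in the interior of $\mathcal B$ and set $k\leftarrow0$.

**Step 1.** *Direction.* Stop if $g_k=0$. Otherwise, choose $d_k\ne0$ satisfying (2) and set $\alpha\leftarrow\min\{1,\alpha_{\max}\}$.

**Step 2.** *First trial.*

- **Step 2.1** (case $\alpha_{\max}>1$). If (3) fails, go to Step 4. If (3) and (4) both hold, go to Step 5. Otherwise, go to Step 3.
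- **Step 2.2** (case $\alpha_{\max}\le1$). If $\varphi(\alpha_{\max})\ge f(x_k)$, go to Step 4. Otherwise, choose $\alpha\ge\alpha_{\max}$ with $\varphi(\alpha)\le\varphi(\alpha_{\max})$, for instance by Step 3, and go to Step 5.

**Step 3.** *Extrapolation.* Let $\alpha'=\min\{N\alpha,\alpha_{\max}\}$ if $\alpha<\alpha_{\max}$, and $\alpha'=N\alpha$ otherwise. Go to Step 5 if $\varphi(\alpha')\ge\varphi(\alpha)$, or if $\alpha\ge\alpha_{\max}$ and the two projected points agree within a given tolerance. Otherwise, set $\alpha\leftarrow\alpha'$ and repeat Step 3.

**Step 4.** *Backtracking.* Replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$, repeatedly, until (3) holds.

**Step 5.** Set $x_{k+1}=P(x_k+\alpha d_k)$. Stop if $\alpha\ge\alpha_{\max}$. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**Remarks.** An iteration that ends with $\alpha\ge\alpha_{\max}$ is called a *boundary iteration*. In this case $x_{k+1}$ is on the boundary of $\mathcal B$, because a coordinate that reaches its bound at $\alpha_{\max}$ is kept there by $P$. After any other iteration, $x_{k+1}$ is interior.

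By a *regular search* we mean one of the following:

- the acceptance of the unit step at Step 2.1;
- an extrapolation that starts from Step 2.1 and ends with $\alpha<\alpha_{\max}$;
- a run of Step 4 that starts from a step $\alpha\in(0,\alpha_{\max}]$ violating (3). Here we allow any $x_k\in\mathcal B$, interior or not, and any descent direction.

Every non-boundary iteration is a regular search, since $\varphi(\alpha_{\max})\ge f(x_k)$ at Step 2.2 implies $\psi(\alpha_{\max})>0$. The *trial steps* of a search are the positive steps at which it evaluates $\varphi$, the initial one included. In a regular search they lie in $(0,\alpha_{\max}]$, and consecutive ones differ by a factor of at most

$$M=\max\{N,1/\sigma_1\}.$$

**Lemma 2.1.** *For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $f$, $\mathcal B$ and the parameters, such that every regular search with $\langle g_k,d_k\rangle\le-\varepsilon\|d_k\|$ gives $f(x_{k+1})\le f(x_k)-\delta$.*

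*Proof.* Let $c=\max\{\beta,\gamma\}$. By uniform continuity, there is $r>0$ such that $\|g(y)-g(x)\|<(1-c)\varepsilon$ whenever $x,y\in\mathcal B$ and $\|y-x\|\le r$. Call $\alpha\in[0,\alpha_{\max}]$ *short* if $\alpha\|d_k\|\le r$. For short $\alpha$,

$$\langle g(x_k+\alpha d_k),d_k\rangle<\langle g_k,d_k\rangle+(1-c)\varepsilon\|d_k\|\le c\langle g_k,d_k\rangle.$$

Since $\langle g_k,d_k\rangle<0$, it follows that $\psi$ is strictly decreasing on the interval of short steps, and that (4) fails if the unit step is short.

*Let $a$ be a trial step at which $\psi$ is least.* Some trial step satisfies (3), so $\psi(a)\le0$. Moreover, $f(x_{k+1})\le\varphi(a)$, because extrapolation returns a trial step with least $\varphi$, and the other searches return their only trial step with $\psi\le0$.

We claim that $Ma\|d_k\|>r$. If the unit step is accepted at Step 2.1, then (4) holds, so $a=1$ is not short. Otherwise, $a$ is not the longest trial step. Indeed, in backtracking the longest one has $\psi>0$. In extrapolation its value of $\varphi$ is at least that of its predecessor, so its value of $\psi$ is larger. Hence there is a trial step $b\in(a,Ma]$. The choice of $a$ gives $\psi(b)\ge\psi(a)$, so $b$ is not short, and the claim follows.

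Therefore,

$$f(x_{k+1})\le\varphi(a)\le f(x_k)-\gamma\varepsilon a\|d_k\|\le f(x_k)-\gamma\varepsilon r/M. \qquad\square$$

The next result contains Theorem 2.1 of [3].

**Theorem 2.1.** *Let $f$ be $C^1$ and $\mathcal B$ bounded. Then Algorithm 2.1 is well defined and $f(x_k)$ decreases strictly. The algorithm stops with $g_k=0$, or stops on the boundary of $\mathcal B$, or generates an infinite sequence with $g_k\to0$. In the last case limit points exist, and $g$ vanishes at each of them.*

*Proof.* Step 4 ends because $\psi(0)=0$ and $\psi'(0^+)=(1-\gamma)\langle g_k,d_k\rangle<0$. Step 3 ends because otherwise $\alpha\to\infty$, while $\varphi$ is constant for large $\alpha$. The accepted value is at most the value at a positive step satisfying (3) or, at Step 2.2, at most $\varphi(\alpha_{\max})<f(x_k)$. So the decrease is strict.

If the sequence is infinite, all its searches are regular. Given $\varepsilon>0$, condition (2) and Lemma 2.1 (with $\theta\varepsilon$) show that each iteration with $\|g_k\|\ge\varepsilon$ decreases $f$ by a fixed amount. Since $f$ is bounded on $\mathcal B$, there are finitely many such iterations. Thus $g_k\to0$. The last assertion follows by compactness and continuity. $\square$

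**Remark.** The step $a$ need not be the accepted one. Take $f(x)=(x-16)^2$, $\mathcal B=[-1,50]$, $x_0=0$, $d_0=5$, $N=2$, $\beta=1/2$ and $\gamma=2/5$. The search extrapolates as follows.

| $\alpha$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\varphi(\alpha)$ | 121 | 36 | 16 | 576 |
| $\psi(\alpha)$ | −71 | −92 | 16 | 832 |

Here $a=2$, whereas the accepted step $\alpha=4$ violates (3). The proof in [3], in the case of steps bounded away from zero, uses (3) at the accepted step even after an extrapolation. Working with $a$ also closes this small gap.

## 3 The box-constrained algorithm

We return to problem (1). A variable is *free* at $x\in\Omega$ if $\ell_i<x_i<u_i$. Two points belong to the same *open face* if they have the same active bounds. Let

$$g_P(x)=P_\Omega(x-g(x))-x,$$

and let $g_I(x)$ be obtained from $g_P(x)$ by setting the non-free components to zero. The map $g_P$ is continuous, and $x$ is *stationary* if $g_P(x)=0$.

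Let $\rho_i$ be $x_i-\ell_i$ if $\partial_if(x)\ge0$, and $u_i-x_i$ otherwise. Projection onto a box acts componentwise, so for $t>0$,

$$[P_\Omega(x-tg(x))-x]_i=-\operatorname{sign}(\partial_if(x))\,\min\{t|\partial_if(x)|,\rho_i\}. \tag{5}$$

**Algorithm 3.1: GENCAN** [3]

Take $x_0\in\Omega$, $\eta\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}<\infty$. For $k=0,1,\dots$, proceed as follows.

**Step 1.** Stop if $g_P(x_k)=0$.

**Step 2.** *Internal iteration.* If

$$\|g_I(x_k)\|\ge\eta\|g_P(x_k)\|, \tag{6}$$

obtain $x_{k+1}$ by one iteration of Algorithm 2.1 in the free variables, with $\mathcal B$ the closure of the open face of $x_k$.

**Step 3.** *SPG iteration.* If (6) fails, set $d_k=P_\Omega(x_k-\lambda_kg_k)-x_k$. With $\mathcal B=\Omega$, accept $\alpha=1$ if it satisfies (3), and otherwise backtrack from it as in Step 4 of Algorithm 2.1. Set $x_{k+1}=x_k+\alpha d_k$.

**Remark.** The coefficient $\lambda_k$, called $\sigma_k$ in [3], is either $\max\{1,\|x_k\|/\|g_P(x_k)\|\}$ or a spectral quotient truncated to $[\sigma_{\min},\sigma_{\max}]$. In this section we use only that

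$$\lambda_k\ge m:=\min\{1,\sigma_{\min}\}.$$

We denote by $K$ the set of indices of the SPG iterations and of the internal iterations that are not boundary iterations.

**Theorem 3.1.** *Let $f$ be $C^1$ and $\Omega$ bounded. Then Algorithm 3.1 is well defined and $f(x_k)$ decreases strictly. For every $\varepsilon>0$ there is $\delta>0$ such that $f(x_{k+1})\le f(x_k)-\delta$ whenever $k\in K$ and $\|g_P(x_k)\|\ge\varepsilon$.*

*Proof.* Suppose that $\|g_P(x_k)\|\ge\varepsilon>0$.

At an internal iteration, let $\bar g_k$ be the gradient with respect to the free variables. By (5) and (6), $\|\bar g_k\|\ge\|g_I(x_k)\|\ge\eta\varepsilon$. So the iteration is well defined and decreases $f$, by Theorem 2.1. If $k\in K$, Lemma 2.1 applies with $\theta\eta\varepsilon$. There are finitely many faces, so one $\delta$ serves for all of them.

At an SPG iteration, (5) gives

$$-\langle g_k,d_k\rangle=\sum_i|\partial_if(x_k)|\min\{\lambda_k|\partial_if(x_k)|,\rho_i\}\ge m\|g_P(x_k)\|^2\ge m\varepsilon^2.$$

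Thus $d_k$ is a descent direction, and backtracking ends as before. If the unit step is accepted, $f$ decreases by at least $\gamma m\varepsilon^2$. Otherwise the search is regular. Since $\|d_k\|\le D:=\|u-\ell\|$, Lemma 2.1 applies with $m\varepsilon^2/D$. Take the least of the three decreases. $\square$

Global convergence now follows by counting. The next result contains Theorems 3.2, 3.3 and 3.5 of [3].

**Theorem 3.2.** *Let $f$ be $C^1$ and $\Omega$ bounded. Either Algorithm 3.1 stops at a stationary point, or $K$ contains one of every $n+1$ consecutive indices and*

$$\lim_{k\in K}g_P(x_k)=0. \tag{7}$$

*In particular, for every $\varepsilon>0$ some iterate satisfies $\|g_P(x_k)\|\le\varepsilon$, and an infinite sequence has a stationary limit point. If an infinite sequence eventually stays in one open face, all its limit points are stationary.*

*Proof.* Suppose that the sequence is infinite. A boundary iteration reduces the number of free variables, so at most $n$ of them occur in succession. Since $f$ is bounded on $\Omega$, Theorem 3.1 allows only finitely many $k\in K$ with $\|g_P(x_k)\|\ge\varepsilon$. This proves (7).

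By compactness, $\{x_k\}_{k\in K}$ has a limit point, which is stationary by continuity of $g_P$. If the face is eventually constant, then $K$ contains all large $k$, so (7) holds along the whole sequence. $\square$

A stationary point $x$ is *nondegenerate* if $\partial_if(x)\ne0$ for every variable that is not free at $x$. The last result contains Theorem 3.4 of [3].

**Theorem 3.3.** *Let $f$ be $C^1$ and $\Omega$ bounded. Suppose that Algorithm 3.1 generates an infinite sequence whose stationary limit points are all nondegenerate. Then the sequence eventually stays in one open face, and all its limit points are stationary.*

*Proof.* At an SPG iteration (6) fails, so $[g_P(x_k)]_i\neq0$ for some variable $i$ that is at a bound. Suppose that there are infinitely many SPG iterations. Then infinitely many of them share the same $i$ and the same bound, which by symmetry we take to be $\ell_i$. By (5), $\partial_if(x_k)<0$ at these iterates.

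Let $x_*$ be a limit point of these iterates. Then $[x_*]_i=\ell_i$ and $\partial_if(x_*)\le0$. By (7), $x_*$ is stationary, so (5) gives $\partial_if(x_*)\ge0$. This contradicts nondegeneracy.

Hence all iterations are eventually internal. From then on the set of active bounds can only grow, so it becomes constant, and Theorem 3.2 applies. $\square$

## 4 Final remarks

The convergence theory of GENCAN reduces to Lemma 2.1, formula (5) and a count of free variables. The rule that selects the backtracking step within its safeguards, the extrapolation tolerances and the formula for the spectral quotient play no role.

Some boundedness assumption is necessary: for $f(x)=-x$ on $[0,\infty)$, extrapolation never ends. Infinite bounds can be allowed if the level set $L=\{x\in\Omega\mid f(x)\le f(x_0)\}$, which contains the iterates, is bounded. Then $L$ supplies the compactness, and three adjustments are needed:

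1. Extrapolation ends because its successful trial points lie in $L$, while $P(x_k+\alpha d_k)$ either is eventually constant or tends to infinity in norm.
2. In Lemma 2.1, take $x_k\in L$ and choose $r\le1$ by uniform continuity of $g$ on the points within distance 1 of $L$.
3. In Theorem 3.1, take $D$ to be a bound for $\max\{1,\lambda_k\}\|g_P(x_k)\|$. This quantity is at least $\|d_k\|$ by (5), and it is bounded on $L$ by the definition of $\lambda_k$.
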